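# Sharp Worst-Case Bounds on the Coarse Space Dimension of Additive Schwarz Methods for a Planar Mortar Problem with Highly Heterogeneous Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enriched additive average Schwarz method for mortar finite elements uses at least order $H/h$ coarse functions per subdomain. We determine how far this number can be reduced if the local spaces may be chosen freely. We consider a square divided into a checkerboard of subdomains, whose uniform meshes have a fixed rational ratio different from one. The multipliers are the standard ones, and the mortar sides are all coarse or all fine. Let $N_h$ be the number of unknowns, let $n\asymp H/h$ be large enough, and let each local space involve at most $m$ unknowns, where $n\le m\le cN_h$. We construct a coefficient with values $1$ and $\eta$ for which every two-level additive Schwarz method of coarse dimension at most $cN_h/\sqrt{mn}$ has condition number at least $c\eta/m^6$. Conversely, for every coefficient there is a method of coarse dimension $O(N_h/\sqrt{mn})$ with condition number $O(n\log^2n)$. Thus, for local problems of the size of a subdomain and sufficiently many subdomains, robustness takes order $\sqrt{H/h}$ coarse functions per subdomain in the worst case. On matching grids a bounded number suffices for independence of the contrast.

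**Keywords:** Additive Schwarz method · Mortar finite elements · Coarse space · Lower bound · Heterogeneous coefficients

## 1 Introduction

A two-level Schwarz method combines many small local problems with one coarse problem [20]. The additive average Schwarz method [5] is among the simplest of these. Its local spaces consist of the functions interior to the subdomains, and its coarse functions extend interface values by averages. A version for mortar discretizations was given in [4].

When the coefficient varies strongly along the interfaces, the coarse space is usually enriched with local eigenfunctions [9, 19]. For the average method on matching grids this was done in [16, 22]. Khademi, Marcinkowski, Acharya and Rahman [11] treat nonmatching grids. They estimate the condition number by a multiple of $H/h$ times the largest eigenvalue left out of the enrichment. Their local problems have order $(H/h)^2$ unknowns, and their coarse space has at least order $H/h$ functions per subdomain.

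With their local spaces no smaller coarse space is possible, since it has to carry all interface unknowns. For prescribed overlapping subdomains, high-conductivity channels are a familiar obstruction [9]. Neither argument applies once the local spaces are allowed to follow the coefficient. Indeed, on matching grids, tools from support preconditioning [7, 18] then give a contrast-independent bound with $O(1)$ coarse functions per subdomain; see Proposition 1.

Our aim is to find the corresponding number for nonmatching grids. We work with the checkerboard model of Section 2, which has $N_h$ unknowns, and we take $n\asymp H/h$ large enough. The local spaces may be any spaces involving at most $m$ unknowns each, where $n\le m\le c_0N_h$. We prove that the worst-case coarse dimension needed for a contrast-independent condition number has order

$$
\frac{N_h}{\sqrt{m\,H/h}}.
$$

The lower bound, Theorem 1, uses a two-valued coefficient that is constant on each element. It allows disconnected local supports, unlimited overlap, inexact solvers and global coarse functions, all chosen with knowledge of the coefficient. The upper bound, Theorem 2, holds for every coefficient and has condition number $O((H/h)\log^2(H/h))$. With local problems of the same size and sufficiently many subdomains, the count $H/h$ can therefore be lowered to $\sqrt{H/h}$, and no further. We know of no earlier dimension bound that separates mortar from conforming elements in this generality.

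That robustness depends on splitting the near-kernel into local pieces is a principle from [14]. Locking of mortar-type couplings under large contrast has been observed in computations [2]. Here we show that a mortar condition can force the value on one inclusion to be a weighted mean of the values on two others. From such relations we build a near-kernel that behaves like an error-correcting code. Encoding linear equations in structured matrices is an idea of Kyng and Zhang [13], who use it for reductions between solvers. The closest counterpart of our estimate is the bound of Bravyi, Poulin and Terhal [8] for classical binary codes with local checks in the plane, which Baspin [3] proved sharp. In our setting the checks must come from a scalar diffusion coefficient, must lie on the interfaces, and must be stable over the real numbers.

Section 2 describes the discretization and Section 3 the class of methods. The coefficient is constructed in Section 4. The lower bound is proved in Section 5 and its sharpness in Section 6.

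## 2 Discrete problem

Let $\Omega=(0,1)^2$ be divided into $N=N_1^2$ squares $\Omega_i$ of side $H=1/N_1$, with $N_1\ge2$, coloured as a checkerboard. Divide each subdomain into $n\times n$ squares, called *cells*, with $n\ge2$. Fix integers $p,q\ge2$. Except in Proposition 1, we assume $p\ne q$.

Each cell of a black subdomain is divided into $p\times p$ squares, and each cell of a white subdomain into $q\times q$ squares. All squares are cut into triangles by diagonals of one direction. Nodes of different subdomains are regarded as different, even when their positions coincide.

On every interface the black side is the mortar side. The cases $p<q$ and $p>q$ are the coarse and fine mortar cases of [11], whose experiments use the ratio $2:3$. All constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $p$ and $q$. In particular, $H/h\asymp n$.

The space $V_h$ consists of the functions that are continuous and piecewise linear in each subdomain, vanish on $\partial\Omega$, and satisfy

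$$
\int_\Gamma (u|_{\rm black}-u|_{\rm white})\,\psi\,ds=0,\qquad \psi\in M(\Gamma), \tag{1}
$$

on each interface $\Gamma$. Here $M(\Gamma)$ is the space of continuous piecewise linear functions on the nonmortar mesh that are constant on the two end elements. Its usual basis is nonnegative. Each basis function is supported on at most two consecutive cell sides, and each cell side contains the support of a basis function.

The *unknowns* of $u\in V_h$ are its values at the interior nodes of the subdomains, at the mortar nodes and at the subdomain vertices, excluding nodes on $\partial\Omega$. They determine the other values through (1). Their number is $N_h\asymp Nn^2$.

For $\alpha\in L^\infty(\Omega)$ with a positive lower bound, the discrete problem is to find $u\in V_h$ such that

$$
a(u,v):=\sum_{i=1}^N\int_{\Omega_i}\alpha\nabla u\cdot\nabla v\,dx=\int_\Omega fv\,dx,\qquad v\in V_h.
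$$

We write $\|u\|_a^2=a(u,u)$. For a union $\omega$ of triangles, $|u|_{1,\omega}$ is the unweighted, elementwise $H^1$ seminorm.

## 3 The additive Schwarz method with arbitrary local spaces

A subspace of $V_h$ is *$m$-local* if there is a set of at most $m$ unknowns such that its functions vanish at all other unknowns. No geometric condition is placed on this set.

Consider any finite decomposition

$$
V_h=V_0+V_1+\dots+V_J,
$$

where $V_1,\dots,V_J$ are $m$-local and $V_0$ is arbitrary. Given inner products $b_j$ on $V_j$, define $T_j:V_h\to V_j$ by

$$
b_j(T_ju,v)=a(u,v),\qquad v\in V_j,
$$

and set

$$
T_{\rm loc}=T_1+\dots+T_J,\qquad T=T_0+T_{\rm loc},\qquad \kappa(T)=\lambda_{\max}(T)/\lambda_{\min}(T).
$$

Each $T_j$ is self-adjoint and positive semidefinite with respect to $a$. For an exact solver, $b_j=a$, it is the $a$-orthogonal projection $P_j$.

The method of [11] belongs to this class, with

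$$
m=m_*:=(\max(p,q)\,n-1)^2,\qquad \dim V_0\gtrsim Nn.
$$

## 4 Construction of the coefficient for the mortar discretization

Throughout this section, lengths are measured in cells.

### 4.1 A relation between three inclusions

Let $W_p$ and $W_q$ be the spaces of continuous piecewise linear functions on $\mathbb R$ with nodes $\mathbb Z/p$ and $\mathbb Z/q$. Let $\psi_j\in W_q$ be the hat function at $j/q$.

**Lemma 1.** *Suppose that $p\nmid q$. As $f\in W_p$ and $g\in W_q$ range over the functions supported in $[1,3]$, the moments $\int(f-g)\psi_j$, $q\le j\le3q$, take all values in $\mathbb R^{2q+1}$.*

*Proof.* Let $\psi=\sum_{j=q}^{3q}\gamma_j\psi_j$ be orthogonal to all such $f$ and $g$. We must show that every $\gamma_j$ vanishes. Orthogonality to the hats in $W_q$ gives $\gamma_{j-1}+4\gamma_j+\gamma_{j+1}=0$ for $q<j<3q$. Hence

$$
\gamma_j=A\lambda^j+B\lambda^{-j},\qquad \lambda=-2-\sqrt3.
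$$

Let $\Psi''=\psi$ on $[1,3]$, with $\Psi(1)=\Psi(3)=0$. Orthogonality to a hat means that the corresponding second difference of $\Psi$ is zero. Thus $\Psi$ vanishes at all nodes of both meshes in $[1,3]$. For $q\le j<3q$ and $0\le\theta\le1$, it follows that

$$
\Psi\Big(\frac{j+\theta}{q}\Big)=-\frac{\theta(1-\theta)}{6q^2}\big((2-\theta)\gamma_j+(1+\theta)\gamma_{j+1}\big).
$$

Since $p\nmid q$, we can write $1+1/p=(j+\theta)/q$ with $0<\theta<1$. Put $c_\pm=2-\theta+(1+\theta)\lambda^{\pm1}$, so that $c_+<0<c_-$. The equations $\Psi(1+1/p)=\Psi(2+1/p)=0$ become

$$
Ac_+\lambda^j+Bc_-\lambda^{-j}=0,\qquad Ac_+\lambda^{j+q}+Bc_-\lambda^{-j-q}=0.
$$

Their determinant is $c_+c_-(\lambda^{-q}-\lambda^q)\ne0$, so $A=B=0$. ∎

Take a cell corner on a vertical interface, at least four cells from its ends, as the origin of coordinates $(\sigma,s)$. The mortar subdomain lies in $\sigma<0$, and $s$ may point either up or down. We call $\{0\}\times[-3,3]$ the *window*. We now define three unions of triangles $X,Y,Z$, called *contacts*, and a number $t\in(0,1)$.

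If $p\nmid q$, let

$$
X=[-3,0]\times[-1,0],\qquad Y=[-3,0]\times[1/p,1],\qquad Z=[0,3]\times[-1/q,1/q],
$$

$$
t=q\int_0^{1/q}\psi_0(s)\min(1,ps)\,ds.
$$

If $p\mid q$, keep $Y$ and add the two cells $[-1,1]\times[-2,-1]$ to $X$. Let $Z$ consist of $[1/q,3]\times[0,2/q]$ and the nonmortar triangle that meets the interface only at $(0,1/q)$. Set $t=p/q$.

In both cases the contacts have no node in common. We write

$$
x\circ y=(1-t)x+ty.
$$

**Lemma 2.** *(a) Let $z=x\circ y$. There are a mortar trace $f\in W_p$ and a nonmortar trace $g\in W_q$, supported in $[-3,3]$ and bounded by $C(|x|+|y|)$, such that $f-g$ is orthogonal to $W_q$ and the interface nodes of $X,Y,Z$ have the values $x,y,z$.*

*(b) If $v\in V_h$ is within $\rho$ of numbers $x,y,z$ at all nodes of $X,Y,Z$, respectively, then $|z-x\circ y|\lesssim\rho$.*

*Proof.* First let $p\nmid q$. Condition (1) for $\psi_0$ equates a convex combination of values on $Z$ with a convex combination of values on $X$ and $Y$. The total weight on $Y$ is $t$. This proves (b).

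For (a), start with the prescribed nodal values and zeros elsewhere. The moment of $f-g$ against $\psi_0$ then vanishes. For $j=1,\dots,q-1$ in turn, choose $g((j+1)/q)$ to make the moment against $\psi_j$ vanish. This does not change the earlier moments. Do the same for negative $j$.

Now $f-g$ is supported in $[-3/2,3/2]$, and nonzero moments can occur only for $q\le|j|\le3q$. Lemma 1 and its reflection remove them by corrections supported in $[1,3]$ and $[-3,-1]$. These affect neither the other moments nor the prescribed values. The construction can be taken linear in $(x,y)$ and depends only on $p,q$, which gives the bound.

Next let $p\mid q$, so that $W_p\subset W_q$. For (a), let $f=x$ on $[-2,0]$, $f=y$ on $[1/p,1]$, and $f=0$ at its other nodes, and take $g=f$.

For (b), the jump of $v$ is piecewise linear on the nonmortar mesh. By (1), its nodal values in the window satisfy $\gamma_{j-1}+4\gamma_j+\gamma_{j+1}=0$. They are at most $2\rho$ in modulus on $[-2,-1]$, so the jump at $1/q$ is $O(\rho)$. The mortar trace there is within $\rho$ of $x\circ y$. ∎

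### 4.2 Networks of inclusions

A *network* consists of finitely many *wires* and of *gates*, which are ordered triples of wires. If the wires are given real values and those of a gate are $(x,y,z)$, its *residual* is $z-x\circ y$. A *solution* is an assignment with all residuals zero.

In a *drawing* on a rectangular grid, the wires are vertex-disjoint connected subgraphs. The gates are further grid points, each joined to its wires by three grid edges.

Let $D$ be a large constant multiple of $6$, fixed in the next proof, and assume $n\ge n_0:=2D$. We use the following grid $\mathcal L$ in $\Omega$.

- In each column of subdomains, take the vertical lines at distance $jD$ from its left side, for $0\le j<\lfloor n/D\rfloor$. Omit the left side of $\Omega$.
- In each row of subdomains, take the horizontal lines at distance $jD$ from its bottom, for $1\le j<\lfloor n/D\rfloor$.

Consecutive lines are between $D$ and $3D$ apart. There are at least $N_1n/(3D)$ horizontal lines, and each is at least $D$ from the horizontal interfaces.

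**Lemma 3.** *Let a network be drawn on $\mathcal L$ with all gates on vertical interfaces. Each wire $w$ can be assigned a union $\omega_w$ of triangles with $\nu_w$ nodes, no node being shared between wires, so that the following hold.*

*(a) The set $\omega_w$ contains all cells touching $w$. Also $\nu_w\lesssim1+\ell_w$, where $\ell_w$ is the length of $w$ together with its edges to gates.*

*(b) For every solution $\xi$ there is $u\in V_h$ with $u=\xi_w$ on each $\omega_w$ and*

$$
|u|_{1,\Omega}^2\lesssim\sum_w\nu_w\xi_w^2.
$$

*(c) The oscillation of any $v\in V_h$ on $\omega_w$ is at most $C\nu_w^{1/2}|v|_{1,\omega_w}$.*

*Proof.* Surround each gate by a square box of half-side $D/3$. Outside the boxes, let $\omega_w$ consist of the cells touching $w$ or its edges to gates. Place the contacts at the centre of each box.

Prolong $X$ in the direction of decreasing $s$, and $Y$ in the direction of increasing $s$, through the column $-3\le\sigma\le-2$. Prolong $Z$ from $\sigma=3$ through the row $0\le s\le1$. Stop these three leads on the square of half-side $D/6$.

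Reversing $s$ reverses the cyclic order of the leads. We may therefore make it agree with the cyclic order of the three incoming grid edges. Each lead can then be joined to its edge, within the annulus between the two squares, by a chain of cells with consecutive cells sharing a side. Only finitely many configurations occur, so for a fixed large $D$ the three chains can be taken disjoint. Nothing but the contacts meets the windows. This proves (a).

For (b), use the traces of Lemma 2(a) on the windows. On the rest of the interfaces use the same trace on both sides. It is linear on each cell side, equals $\xi_w$ at the cell corners in $\omega_w$, and vanishes at the other cell corners. Both definitions give zero at the ends of a window, and (1) holds.

At interior nodes, set $u=\xi_w$ on $\omega_w$ and $u=0$ elsewhere. The sum of the squared nodal values is $O(\sum_w\nu_w\xi_w^2)$. In two dimensions this sum bounds $|u|_{1,\Omega}^2$ up to a constant.

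For (c), the oscillation of $v$ on a triangle $\tau$ is $O(|v|_{1,\tau})$. Suppose that two cells $Q,Q'$ share a side on an interface. Testing (1) with a nonnegative multiplier supported on that side shows that two weighted means of the traces agree. Hence the oscillation on $Q\cup Q'$ is $O(|v|_{1,Q\cup Q'})$. Any two nodes of $\omega_w$ are joined by $O(\nu_w)$ steps of these two kinds, with each triangle used a bounded number of times. The Cauchy–Schwarz inequality gives (c). ∎

The next lemma is a standard property of random matrices, of the kind discovered by Kashin [10].

**Lemma 4.** *There is an integer $C_0\ge2$ such that, for every $k\ge1$, some $G\in\{-1,1\}^{C_0k\times k}$ satisfies*

$$
\|x\|_2\le2\max_{i\notin I}|(Gx)_i|
$$

*for all $x\in\mathbb R^k$ and all sets $I$ of at most $k$ rows.*

*Proof.* By [21, Theorem 5.39], an $R\times k$ matrix of independent random signs has smallest singular value at least $\sqrt R-C\sqrt k-\tau$ with probability at least $1-2e^{-c\tau^2}$. Here $C$ and $c$ are absolute constants.

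Take $R=(C_0-1)k$ and $\tau=\sqrt R/4$. For large $C_0$ the bound is at least $\sqrt R/2$. There are at most $(eC_0)^k$ ways to delete $k$ rows from a random $G$, and $2(eC_0)^ke^{-cR/16}<1$ for large $C_0$. Hence some $G$ satisfies the bound for every deletion. Finally, the Euclidean norm on $\mathbb R^R$ is at most $\sqrt R$ times the maximum norm. ∎

**Lemma 5.** *For this matrix $G$ there is a network drawn on an $L\times L$ grid, $L\asymp k$, with a reference wire $o$, distinct input wires $x_1,\dots,x_k$, and wires $o_i,y_i$ for $1\le i\le C_0k$, such that the following hold.*

*(a) Every $x\in\mathbb R^k$ extends to a solution with $o=0$ and with all values $O(k\|x\|_\infty)$.*

*(b) If all residuals are at most $\rho$ in modulus, then*

$$
|o_i-o|\lesssim k\rho,\qquad \Big|y_i-o-\sum_jG_{ij}(x_j-o)\Big|\lesssim k^2\rho.
$$

*(c) Each $o_i$ and each $y_i$ contains a horizontal path of $k$ edges, called its tail. The tails are pairwise disjoint.*

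*Proof.* Any two values at a gate determine the third. Given $o,x,y$, the four gates

$$
x\circ o=z,\qquad o\circ r=z,\qquad y\circ r=z',\qquad y'\circ o=z'
$$

determine $z,r,z',y'$ successively. They give

$$
(1-t)(y'-y)=t(r-o)=(1-t)(x-o),
$$

that is, $y'=y+(x-o)$. Exchanging $x$ and $o$ gives $y'=y-(x-o)$.

Crossings are removed by the three-gate device known from Boolean circuits [17]. Let $\xi$ arrive from the west and $\zeta$ from the south, and let $\xi'$ leave to the east and $\zeta'$ to the north. Put a new wire $z$ at the centre. In the southwest, northwest and southeast quadrants, respectively, put the gates

$$
\xi\circ\zeta=z,\qquad \xi\circ\zeta'=z,\qquad \xi'\circ\zeta=z.
$$

This arrangement is planar. It forces $\xi'=\xi$ and $\zeta'=\zeta$, and leaves $\xi,\zeta$ free.

For each sign we thus obtain a fixed planar tile. It receives $o,y$ on the left and $x$ at the top. It delivers $o$ and $y\pm(x-o)$ on the right, and $x$ at the bottom. If the residuals are at most $\rho$, these relations hold up to $O(\rho)$. In a solution, every value in the tile is a fixed linear combination of $o,x,y$. Draw both tiles on a grid of constant size, with matching terminal positions.

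Arrange the tiles in $C_0k$ rows and $k$ columns, using the sign $G_{ij}$ in position $(i,j)$. Join all terminals on the left into one wire $o$. The top terminals are the $x_j$. The right terminals of row $i$ are $o_i$ and $y_i$, and we prolong them by $k$ edges. Statements (a) and (c) follow.

For (b), the copies of $o$ and $x_j$ pass through $O(k)$ tiles, so their errors are $O(k\rho)$. Each $y_i$ accumulates $k$ such errors. ∎

### 4.3 The coefficient

Let $n\le m\le c_0N_h$, where $c_0>0$ is a sufficiently small constant, and put

$$
k=\big\lceil\sqrt{2m/n}\,\big\rceil .
$$

A copy of the network in Lemma 5 will be called a *block*.

**Lemma 6.** *One can draw $b\gtrsim Nn/k^2$ disjoint blocks on $\mathcal L$, with all gates on vertical interfaces. For the sets of Lemma 3, each block has $O(m)$ nodes, and the cells along each tail contain at least $kn/2$ interior nodes of subdomains.*

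*Proof.* We have $L\lesssim\sqrt{c_0}\,N_1\sqrt n$. Choose $c_0$ so small that $6DL\le N_1n/4$ and $18DL^2\le Nn$.

Form a ribbon of $L$ parallel paths as follows. Its first run goes from left to right along the lowest $L$ horizontal lines. It makes a nested U-turn on the $L$ rightmost vertical lines and returns along the next $L$ horizontal lines. It then turns on the left, and so on. There are at least $N_1n/(6DL)$ runs, and the turns lie within $3DL$ of the sides of $\Omega$.

A *station* is a crossing of a run with a vertical line of interfaces that is at least $6DL$ from both sides of $\Omega$. All such lines in the middle half of $\Omega$ qualify, so each run has at least $N_1/3$ stations. In total there are at least $Nn/(18DL)$ stations.

The paths and stations form a subdivided rectangular grid with $L$ rows. Draw one block on each group of $L$ consecutive stations. This gives $b\ge Nn/(36DL^2)$.

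An edge along a station has length $O(1)$. An edge between stations has length $n$, unless it passes through a turn, when its length is $O(n+L)$. A block meets at most $1+3L/N_1\lesssim\sqrt n$ turns. Its total length is therefore $O(L^2n)=O(m)$, and Lemma 3(a) bounds its number of nodes.

Each station is at least $\max(n,6DL)$ from the sides of $\Omega$. Thus every edge between stations, even through a turn, has a straight part of length at least $n/2$. Since $p,q\ge2$, every cell has a node in its interior. This proves the claim about tails. ∎

Let $\omega$ be the union of the sets $\omega_w$ over all wires of all blocks. For $\eta\ge1$ define

$$
\alpha=\eta\ \text{ on }\omega,\qquad \alpha=1\ \text{ on }\Omega\setminus\omega. \tag{2}
$$

The set $\omega$ depends on $m$ and on the meshes, but not on $\eta$.

## 5 On the lower bound for the condition number

We first exhibit a large subspace that is almost orthogonal to every possible local space.

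**Lemma 7.** *For the coefficient (2) there is a subspace $U\subset V_h$ with $\dim U\gtrsim N_h/\sqrt{mn}$ whose $a$-orthogonal projection satisfies*

$$
\|P_Uv\|_a^2\le\varepsilon^2\|v\|_a^2,\qquad \varepsilon^2=Cm^5/\eta, \tag{3}
$$

*whenever $v\in V_h$ has at most $m$ nonzero unknowns.*

*Proof.* Mark one node in each $\omega_w$. Let $\Lambda:V_h\to\mathbb R^{bk}$ evaluate a function at the marked nodes of the input wires. By Lemmas 5(a) and 3(b), $\Lambda$ is onto. Let $U$ be the $a$-orthogonal complement of $\ker\Lambda$. Then

$$
\dim U=bk\gtrsim Nn/k\asymp N_h/\sqrt{mn},
$$

$$
\|P_Uv\|_a=\min\{\|u\|_a:\ u\in V_h,\ \Lambda u=\Lambda v\}. \tag{4}
$$

Let $v$ have at most $m$ nonzero unknowns. Consider one block, and let $\omega^\beta$ be its part of $\omega$. Give each wire the value of $v$ at its marked node. By Lemmas 3(c), 6 and 2(b), all oscillations on wires and all residuals in this block are at most

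$$
\rho_\beta=C\sqrt m\,|v|_{1,\omega^\beta}.
$$

Call row $i$ *exceptional* if, for at least one of $o_i$ and $y_i$, the function $v$ is nonzero at every interior node along the tail. By Lemma 6 there are at most $2m/(kn)\le k$ exceptional rows.

In every other row, $v$ has a zero on both wires, so $|o_i|,|y_i|\le\rho_\beta$. Such a row exists because $C_0\ge2$. Lemma 5(b) now gives $|o|\lesssim k\rho_\beta$ and

$$
\Big|\sum_jG_{ij}(x_j-o)\Big|\lesssim k^2\rho_\beta
$$

for all nonexceptional $i$. By Lemma 4, $\|x\|_\infty\lesssim k^2\rho_\beta$.

In each block take the solution with these inputs and with reference value zero. Its values are $O(k^3\rho_\beta)$. Let $u$ be the function that Lemma 3(b) associates with these solutions. Then $\Lambda u=\Lambda v$, and $\nabla u=0$ on $\omega$. Since $k^2\lesssim m$,

$$
\|u\|_a^2=|u|_{1,\Omega}^2\lesssim\sum_\beta mk^6\rho_\beta^2\lesssim m^2k^6|v|_{1,\omega}^2\lesssim\frac{m^5}{\eta}\|v\|_a^2 .
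$$

Together with (4), this proves (3). ∎

**Theorem 1.** *Let $p\ne q$. There are constants $n_0$ and $c_0,c_1>0$ such that the following holds for $n\ge n_0$, $n\le m\le c_0N_h$ and the coefficient (2). If $V_1,\dots,V_J$ are $m$-local and*

$$
\dim V_0\le c_1\frac{N_h}{\sqrt{mn}},
$$

*then, for every choice of the forms $b_j$,*

$$
\kappa(T)\gtrsim\frac{\eta}{m^6}.
$$

*Moreover, every product of factors $I-P_j$, containing $\ell$ local factors and any number of coarse factors, has energy norm at least $1-C\ell m^{5/2}\eta^{-1/2}$.*

*Proof.* Choose $c_1$ so that $\dim V_0\le\frac12\dim U$. Let $U'$ consist of the functions in $U$ that are $a$-orthogonal to $V_0$. Then $\dim U'\ge\frac12\dim U$, and $T_0$ vanishes on $U'$.

By the spectral theorem applied to each $T_j$, we can write

$$
T_{\rm loc}=\sum_l a(\cdot,v_l)\,v_l,
$$

where each $v_l$ lies in one of the local spaces. By (3),

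$$
\operatorname{tr}(P_{U'}T_{\rm loc})=\sum_l\|P_{U'}v_l\|_a^2\le\varepsilon^2\operatorname{tr}T_{\rm loc}\le\varepsilon^2N_h\lambda_{\max}(T_{\rm loc}).
$$

Since $N_h/\dim U'\lesssim\sqrt{mn}\le m$, some $z\in U'$ with $\|z\|_a=1$ satisfies

$$
a(T_{\rm loc}z,z)\lesssim\frac{m^6}{\eta}\,\lambda_{\max}(T_{\rm loc}). \tag{5}
$$

The left side equals $a(Tz,z)$, which is at least $\lambda_{\min}(T)$. Also $\lambda_{\max}(T_{\rm loc})\le\lambda_{\max}(T)$. The first assertion follows.

For the second, $P_0z=0$, and (3) gives $\|P_jz\|_a\le\varepsilon$ for $j\ge1$. Let $E$ be the product. All its factors are contractions, so telescoping yields $\|Ez-z\|_a\le\ell\varepsilon$. ∎

**Remark 1.** The proof of (5) works with $U'=U\cap\ker F$ for any operator $F$ of rank at most $c_1N_h/\sqrt{mn}$. Hence no correction of $T_{\rm loc}$ of that rank removes the small Rayleigh quotients, whether or not it is an additive coarse solve.

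**Remark 2.** The functions in Lemma 3(b) are continuous at the cross points. Theorem 1 therefore remains valid if continuity at the subdomain vertices is added to the definition of $V_h$.

## 6 On the sharpness of the dimension bound

The energy of a graph with positive weights $w_{xy}$ is $\mathcal E(u)=\sum w_{xy}(u(x)-u(y))^2$, summed over its edges. The *cycle rank* of a connected graph is the number of edges minus the number of vertices plus one. We use two known facts.

**(A)** Let a connected weighted planar graph have $\nu\ge2$ vertices, and let $r\ge1$ be an integer. It has a connected weighted spanning subgraph of cycle rank $O(r)$ whose energy satisfies

$$
\mathcal E'\le\mathcal E\le C\Big(1+\frac{\nu}{r}\log^2\nu\Big)\mathcal E'.
$$

This follows from the augmented trees of [18] with the low-stretch trees of [1]; see also [12]. For $r\ge\nu$ one takes the graph itself.

**(B)** A planar graph with $\nu$ vertices has treewidth $O(\sqrt\nu)$. A graph of treewidth $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves components with at most half of the vertices each [6].

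The next lemma adapts the recursive separation of Lipton and Tarjan [15] to graphs with few cycles.

**Lemma 8.** *Let a connected planar graph have $\nu$ vertices and cycle rank $\beta$, and let $m\ge1$. Removing $O(\nu/m+\sqrt{\beta\nu/m})$ suitable vertices leaves components with at most $m$ vertices each.*

*Proof.* Consider a connected subgraph of cycle rank $\beta'$. Repeatedly delete a vertex of degree one or two, joining its neighbours in the second case. This preserves planarity and does not increase the cycle rank. The original treewidth is at most the maximum of $2$ and the final treewidth.

The final graph is a single vertex, or it has minimum degree at least three and hence at most $2\beta'$ vertices. By (B), the subgraph can be split into components of at most half its size by removing $O(1+\sqrt{\beta'})$ vertices.

Apply this recursively to all components with more than $m$ vertices. For each $l\ge0$, the split components with size in $(2^lm,2^{l+1}m]$ are pairwise disjoint. There are at most $\nu/(2^lm)$ of them, and their cycle ranks sum to at most $\beta$. By the Cauchy–Schwarz inequality, they account for

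$$
O\Big(\frac{\nu}{2^lm}+\sqrt{\frac{\beta\nu}{2^lm}}\Big)
$$

removed vertices. Summing over $l$ proves the lemma. ∎

**Theorem 2.** *Let $\alpha$ be any coefficient as in Section 2, let $n\le m\le N_h$, and let $K\ge1$. There are $m$-local spaces with pairwise disjoint nodal supports and a coarse space such that, with exact solvers,*

$$
\kappa(T)\lesssim K,\qquad \dim V_0\lesssim\frac{N_h}{\sqrt m}\Big(\frac1{\sqrt n}+\frac{\log n}{\sqrt K}\Big).
$$

*In particular, $\kappa(T)\lesssim n\log^2n$ is attained with $\dim V_0\lesssim N_h/\sqrt{mn}$.*

*Proof.* Give each mesh edge of $\Omega_i$ a weight equal to the sum of the means of $\alpha$ over the adjacent triangles of $\Omega_i$. By shape regularity, the resulting graph energy is equivalent to $\int_{\Omega_i}\alpha|\nabla u|^2$, uniformly in $\alpha$.

Apply (A) in each subdomain with $r=\lceil n^2\log^2n/K\rceil$. The sum $\mathcal E'$ of the subgraph energies satisfies

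$$
\mathcal E'(u)\lesssim\|u\|_a^2\lesssim K\mathcal E'(u). \tag{6}
$$

Take the disjoint union of these subgraphs. For each cell side on an interface, add a *side vertex* joined to the $p+q+2$ nodes on that side. Also join consecutive side vertices of each interface.

The resulting graph is connected. It is planar, as one sees by moving the subdomains apart and placing the side vertices in the gaps. It has $O(N_h)$ vertices and cycle rank

$$
\beta\lesssim N(n+r)\lesssim N_h\Big(\frac1n+\frac{\log^2n}{K}\Big).
$$

Let $S$ be the set removed in Lemma 8, and let $\mathcal C_1,\dots,\mathcal C_J$ be the remaining components. Let $V^\circ$ consist of the functions in $V_h$ that vanish at all nodes in $S$ and at all nodes adjacent to a side vertex in $S$. Define $V_0$ as the $a$-orthogonal complement of $V^\circ$, and set

$$
V_j=\{u\in V^\circ:\ u=0\text{ at all nodes outside }\mathcal C_j\},\qquad j\ge1.
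$$

These spaces are $m$-local. Also $\dim V_0\lesssim|S|$, which gives the stated dimension because $m\ge n$.

For $u^\circ\in V^\circ$, let $u_j$ agree with $u^\circ$ at the nodes of $\mathcal C_j$ and vanish at the others. We check that $u_j$ satisfies (1). The condition for one multiplier basis function involves the nodes of one cell side or of two consecutive ones. If the vertex of such a side is in $S$, then $u^\circ$ vanishes on that side. The remaining side vertices of the condition lie in a single component. This component contains every node of the condition at which $u^\circ\ne0$. The condition for $u_j$ is therefore either that for $u^\circ$ or trivial, and $u_j\in V_j$.

No subgraph edge joins different components, and $u^\circ$ vanishes on the nodes of $S$. Hence $\sum_{j\ge1}\mathcal E'(u_j)=\mathcal E'(u^\circ)$. Split any $u\in V_h$ orthogonally as $u=u_0+u^\circ$. By (6),

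$$
\|u_0\|_a^2+\sum_{j\ge1}\|u_j\|_a^2\lesssim\|u_0\|_a^2+K\mathcal E'(u^\circ)\lesssim K\|u\|_a^2 .
$$

The stable splitting lemma [20, Chapter 2] gives $\lambda_{\min}(T)\gtrsim1/K$.

Finally, the vertices of a triangle belong to at most three components. Thus $\|\sum_{j\ge1}v_j\|_a^2\le3\sum_{j\ge1}\|v_j\|_a^2$ for $v_j\in V_j$. It follows that $\lambda_{\max}(T_{\rm loc})\le3$ and $\lambda_{\max}(T)\le4$. ∎

For comparison, we apply the same argument to matching grids.

**Proposition 1.** *Let $p=q$ and $n\le m\le N_h$. For every coefficient there is a method with $m$-local spaces such that $\dim V_0\lesssim N+N_h/m$ and $\kappa(T)\lesssim m\log^2N_h$.*

*Proof.* Apply (A) to the whole conforming mesh with $r=\lceil N_h/m\rceil$. For continuous functions this gives (6) with $K=m\log^2N_h$. Lemma 8 gives a set $S$ of $O(N_h/m)$ nodes.

Let $V^\circ$ consist of the functions in $V_h$ that vanish at the subdomain vertices and on $S$. By (1), vanishing at the vertices makes a function continuous. Hence $V^\circ$ has codimension at most $4N+|S|$, and restriction to the components preserves $V^\circ$. The eigenvalue bounds follow as in Theorem 2. ∎

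Since $m_*\asymp n^2$ and $N_h\asymp Nn^2$, the condition $m_*\le c_0N_h$ holds once $N$ exceeds a constant $N_0$. We obtain the following consequence for local problems of the size used in [11].

**Corollary 1.** *Let $n\ge n_0$ and $N\ge N_0$. Let $d_*$ be the least $d$ such that every coefficient admits an additive Schwarz method with $m_*$-local spaces, $\dim V_0\le d$, and a condition number bounded independently of the coefficient. The bound may depend on the meshes. Then*

$$
d_*\asymp N\sqrt{H/h}\quad\text{if }p\ne q,\qquad\qquad d_*\lesssim N\quad\text{if }p=q.
$$

## 7 Conclusion

For the nonmatching checkerboard model, with $n\ge n_0$ and $n\le m\le c_0N_h$, the worst-case dimension of a robust coarse space has order $N_h/\sqrt{mH/h}$. This holds for both coarse and fine mortar sides. With local problems of subdomain size, order $\sqrt{H/h}$ coarse functions per subdomain give a condition number $O((H/h)\log^2(H/h))$. With a sufficiently small multiple of that number, the condition number for the coefficient (2) grows at least linearly in the contrast, whatever the method in our class.

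The lower bound is a worst-case statement. Its coefficient has features one element wide at the interfaces, and we have not optimized the factor $m^6$. The upper bound concerns the dimension of the coarse space and says nothing about the sparsity of its basis. We do not know whether overlapping local spaces can give a bounded condition number at the same coarse dimension.

## References

1. I. Abraham and O. Neiman, Using petal-decompositions to build a low stretch spanning tree, *SIAM J. Comput.* 48, 227–248 (2019).
2. B. R. Akula, J. Vignollet and V. A. Yastrebov, Stabilized MorteX method for mesh tying along embedded interfaces, arXiv:1902.04003 (2019).
3. N. Baspin, On combinatorial structures in linear codes, arXiv:2309.16411 (2023).
4. P. E. Bjørstad, M. Dryja and T. Rahman, Additive Schwarz methods for elliptic mortar finite element problems, *Numer. Math.* 95, 427–457 (2003).
5. P. E. Bjørstad, M. Dryja and E. Vainikko, Parallel implementation of a Schwarz domain decomposition algorithm, *Lecture Notes in Computer Science* 1184, Springer (1996).
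6. H. L. Bodlaender, A partial $k$-arboretum of graphs with bounded treewidth, *Theoret. Comput. Sci.* 209, 1–45 (1998).
7. E. G. Boman, B. Hendrickson and S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, *SIAM J. Numer. Anal.* 46, 3264–3284 (2008).
8. S. Bravyi, D. Poulin and B. Terhal, Tradeoffs for reliable quantum information storage in 2D systems, *Phys. Rev. Lett.* 104, 050503 (2010).
9. J. Galvis and Y. Efendiev, Domain decomposition preconditioners for multiscale flows in high-contrast media, *Multiscale Model. Simul.* 8, 1461–1483 (2010).
10. B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 334–351 (1977).
11. A. Khademi, L. Marcinkowski, S. K. Acharya and T. Rahman, Additive average Schwarz method for elliptic mortar finite element problems with highly heterogeneous coefficients, arXiv:2102.02700 (2021).
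12. A. Kolla, Y. Makarychev, A. Saberi and S.-H. Teng, Subgraph sparsification and nearly optimal ultrasparsifiers, *Proc. 42nd ACM STOC* (2010).
13. R. Kyng and P. Zhang, Hardness results for structured linear systems, *Proc. 58th IEEE FOCS* (2017).
14. Y.-J. Lee, J. Wu, J. Xu and L. Zikatanov, Robust subspace correction methods for nearly singular systems, *Math. Models Methods Appl. Sci.* 17, 1937–1963 (2007).
15. R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem, *SIAM J. Comput.* 9, 615–627 (1980).
16. L. Marcinkowski and T. Rahman, Additive average Schwarz with adaptive coarse spaces: scalable algorithms for multiscale problems, *Electron. Trans. Numer. Anal.* 49, 28–40 (2018).
17. W. F. McColl, Planar crossovers, *IEEE Trans. Comput.* C-30, 223–225 (1981).
18. D. A. Spielman and S.-H. Teng, Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems, *SIAM J. Matrix Anal. Appl.* 35, 835–885 (2014).
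19. N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl, Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps, *Numer. Math.* 126, 741–770 (2014).
20. A. Toselli and O. B. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, Berlin (2005).
21. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 210–268 (2012).
22. Y. Yu, M. Dryja and M. Sarkis, From additive average Schwarz methods to non-overlapping spectral additive Schwarz methods, arXiv:2012.13610 (2020).
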